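# The Price of Efficient Best Arm Identification in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many additional samples polynomial time costs in best arm identification for Multi-Agent Multi-Armed Bandits (MAMABs) on factor graphs. With $K$ actions per agent and up to $d\ge2$ agents per factor, the cost is a factor $\Theta_d(K^{(d-1)/2})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This cost is due to exploration alone. We assume that the learner can evaluate its stopping statistic, for example because the best action is known to lie in an explicit list. Under this assumption, we give a polynomial-time algorithm, SRS (Square-Root Sampling), whose leading term is within $O(dK^{(d-1)/2})$ of the instance-specific lower bound on every factor graph. We then prove that no polynomial-time algorithm improves this dependence on $K$. In comparison, Mean Field allocations can lose a factor $(1-o(1))K^{d-1}$. SRS reduces this loss to its square root by correlating the agents through shared random numbers.

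## 1. Introduction

In a MAMAB, $N$ agents jointly select one of $K^N$ global actions. The reward is a sum of $\rho$ local terms, each depending on at most $d$ agents. Vannella et al. (2023a) showed that identifying the best global action with error probability $\delta$ requires about $2T^\star_\theta\log(1/\delta)$ rounds. The characteristic time $T^\star_\theta$ is the value of a min-max problem. Its maximum selects the action most easily confused with the best one, and tells the learner when to stop. Its minimum selects a distribution over all global actions, and tells the learner how to explore.

To make the minimum tractable, Vannella et al. restricted it to product distributions, a Mean Field (MF) approximation. They bounded the resulting loss by at most $\sqrt\rho\,K^d$ and asked for tighter approximations. Behind this question lies a more basic one: how much must an efficient learner lose?

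On a general graph, maximizing a known reward is already NP-hard, so some assumption is needed. We assume that the inner maximum can be computed. This makes planning and stopping easy, and leaves the problem of choosing experiments. We find the price of solving that problem efficiently, up to a constant depending on $d$.

**Contributions.**

*1) Lower bound for efficient algorithms.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient algorithm loses a factor $\Omega_d(K^{(d-1)/2})$ (Theorem 4.1). This holds for fixed $K$ and $d$, even if the learner receives an explicit list containing the best action. Approximating the number $T^\star_\theta$ is equally hard.

*2) Optimal approximation of the characteristic time.* The worst-case loss of the best product distribution is $(1-o(1))K^{d-1}$ (Proposition 5.1). We construct in polynomial time a correlated distribution whose loss is at most $32dK^{(d-1)/2}$ (Theorem 5.4). The bound does not depend on the number of agents or on the topology.

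*3) The SRS algorithm.* We turn this construction into an algorithm with a non-asymptotic guarantee (Theorem 6.1), which matches the lower bound for every fixed $d\ge2$.

## 2. Related Work

MAMABs with factored rewards were introduced by Bargiacchi et al. (2018). The closest work is Vannella et al. (2023a), whose model and benchmark we use. Their MF approximation both restricts the allocation and replaces all gaps by the smallest one. Vannella et al. (2023b) develop a family of such approximations for regret minimization. These papers give achievable trade-offs between samples and computation, without showing that a trade-off is necessary.

MAMABs are combinatorial semi-bandits, for which Jourdan et al. (2021) give asymptotically optimal algorithms. Tzeng et al. (2023) obtain optimality in polynomial time, with polynomial lower-order terms, from a linear maximization oracle. In a MAMAB, that oracle must maximize *arbitrary* reward tables on the graph. This is possible under bounded treewidth and NP-hard in general. Our assumption concerns only parameters near the true one, or only a list of candidates. The list version is a transductive problem in the sense of Fiez et al. (2019), here with $K^N$ possible measurements. For a different objective, the design-based minimax risk of network experiments, Kandiros et al. (2026) conjecture hardness of approximation.

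Choosing an allocation resembles a maximum constraint satisfaction problem (Max-CSP). Independent rounding approximates Max-CSP within $K^{d-1}$ (Serna et al., 1998), and this exponent is optimal (Minzer & Zheng, 2025). Our algorithm halves the exponent by exploiting the particular form of the allocations that identification requires.

Several of our tools come from earlier work. The sampler is a variant of correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002). The separation between estimation and verification follows Karnin (2016). The lower bound starts from the hardness theorem of Chan (2016). For $d\ge3$ it uses random sparsification (Trevisan, 2001; Lee & Manurangsi, 2024). We sparsify blocks of constraints, which avoids a logarithmic loss in our parameter range.

## 3. Problem Setting

**Model and reward structure.** The global action set is $\mathcal A=\{0,\dots,K-1\}^N$. There are $\rho$ groups $\mathcal S_e\subseteq[N]$, not necessarily distinct, and the largest has size $d\ge2$. We write $a_e$ for the restriction of $a$ to $\mathcal S_e$. A *cell* is a pair $(e,c)$ with $c\in\{0,\dots,K-1\}^{\mathcal S_e}$, and $\tilde A$ is the number of cells.

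The parameter $\theta\in\mathbb R^{\tilde A}$ assigns a mean to each cell. Playing $a$ reveals independent rewards $\mathcal N(\theta_e(a_e),1)$, $e\in[\rho]$. The function $\theta(a)=\sum_e\theta_e(a_e)$ has a unique maximizer, and $\Delta_{\min}$ denotes the gap to the second best action.

The learner knows a set $\mathcal C\subseteq\mathcal A$, with $|\mathcal C|\ge2$, that contains the maximizer. It may play any action in $\mathcal A$. The choice $\mathcal C=\mathcal A$ gives the model of Vannella et al. (2023a).

**Characteristic time.** For a parameter $\mu$ with a unique maximizer $a^\star_\mu$ in $\mathcal C$, let $\Delta_\mu(a)=\mu(a^\star_\mu)-\mu(a)$. For a positive vector $q$ indexed by cells, define

$$V_q(a,a')=\sum_{e:a_e\ne a'_e}\left(q_{e,a_e}^{-1}+q_{e,a'_e}^{-1}\right),\qquad T_\mu(q)=\max_{a\in\mathcal C\setminus\{a^\star_\mu\}}\frac{V_q(a,a^\star_\mu)}{\Delta_\mu(a)^2}.\tag{1}$$

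An *allocation* is a distribution $w$ on $\mathcal A$, and $\tilde w_{e,c}=\mathbb P_{a\sim w}(a_e=c)$ are its marginals. Let $T^\star_\mu(\mathcal C)=\inf_wT_\mu(\tilde w)$. The characteristic time is $T^\star_\theta=T^\star_\theta(\mathcal A)$, and $T^\star_\theta(\mathcal C)\le T^\star_\theta$.

**Stopping oracle.** A *stopping oracle* receives $\mu$ and $q\in[K^{-d},1]^{\tilde A}$. It either abstains, or returns the unique $a^\star_\mu$ together with a maximizer in (1). It has *radius* $\varrho$ at $\theta$ if it never abstains when $\|\mu-\theta\|_\infty\le\varrho$. Two cases are of particular interest.

- In the *list model*, $\mathcal C$ is part of the input. Enumeration implements an oracle of radius $\Delta_{\min}/(8\rho)$, so no oracle needs to be assumed.
- In the *oracle model*, $\mathcal C=\mathcal A$ and an oracle is supplied. The gap of a maximizer in (1) is at most $\sqrt{\rho K^d}$ times the smallest gap. Hence any planner that enumerates the actions in this range provides an oracle.

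**Efficient algorithms.** An algorithm stops at a time $\tau$ and returns $\hat a_\tau$. The input size is $N+\tilde A$, plus $|\mathcal C|$ in the list model.

**Definition 3.1.** An algorithm is *efficient with ratio $\alpha$* if the following hold for every instance and every oracle.

(i) $\mathbb P_\theta(\tau<\infty,\ \hat a_\tau\ne a^\star_\theta)\le\delta$.

(ii) Round $t$ takes time polynomial in the input size, $t$ and $\log(1/\delta)$.

(iii) If the oracle has radius $\varrho>0$ at $\theta$, then $\mathbb E_\theta[\tau]\le2\alpha T^\star_\theta\log(1/\delta)+p$. Here $p$ is a polynomial in the input size, $\|\theta\|_\infty$, $1/\Delta_{\min}$ and $1/\varrho$.

The bound on $p$ is needed, as in Tzeng et al. (2023). Without it, an exponential computation could be spread over a number of rounds independent of $\delta$. Algorithms work with polynomially many bits of precision. As usual, we describe SRS in exact arithmetic, since rounding affects only its constants.

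## 4. Sample Complexity Lower Bound

**Theorem 4.1.** *For every $d\ge2$ there are $c_d>0$ and $K_d$ such that the following holds for every fixed $K\ge K_d$, in both the list model and the oracle model. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$:*

*(a) no algorithm is efficient with ratio $c_dK^{(d-1)/2}$;*

*(b) no randomized polynomial-time algorithm, given $\theta$, outputs with probability at least $2/3$ a number in $[T^\star_\theta,\ c_dK^{(d-1)/2}T^\star_\theta]$.*

The proof is in App. A. We describe here where the exponent comes from.

In the hard instances, the agents form overlapping blocks, and a typical agent lies in about $D$ of them. Each group has $K^d/D$ important cells. A hidden family of global actions visits these cells evenly in almost all groups at once, at a cost of $K^d/D$ per group in (1). Finding such actions is NP-hard, and without them the cost is of order $K^d$.

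A competitor that changes one block also disturbs the groups of the neighboring blocks. These contribute about $DK$, even for a learner who knows the hidden family. The ratio is therefore $K^d/(K^d/D+DK)$, which is largest at $D=K^{(d-1)/2}$.

## 5. Lower Bound Approximation

The results of this section are proved in App. B.

**Mean-field allocations.** For $\mathcal C=\mathcal A$, let $T^{\rm prod}_\theta$ be the infimum of $T_\theta(\tilde w)$ over product distributions. This quantity keeps the true gaps, so it is at most the MF characteristic time of Vannella et al. (2023a).

**Proposition 5.1.** *On every instance, $T^{\rm prod}_\theta\le K^{d-1}T^\star_\theta$. The supremum of $T^{\rm prod}_\theta/T^\star_\theta$ over instances is $(1-o(1))K^{d-1}$ as $K\to\infty$ with $d$ fixed.*

**Square-root targets.** Fix a reference action, and relabel each agent's actions so that it equals $0=(0,\dots,0)$. Let $\lambda$ be a finite nonnegative measure on $\mathcal A$, given by its support and weights. Write $\lambda_i$ and $\lambda_e$ for its marginals on agent $i$ and group $e$, and set

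$$Z_i=\sum_{x\ne0}\sqrt{\lambda_i(x)},\qquad Z_e=\sum_{c\ne0}\sqrt{\lambda_e(c)}.$$

With the convention $0/0=0$, define the target $q=q(\lambda)\in[K^{-d},1]^{\tilde A}$ by

$$q_{e,0}=1,\qquad q_{e,c}=\max\left\{\frac{\sqrt{\lambda_e(c)}}{Z_e},\,K^{-d}\right\}\quad(c\ne0).$$

The targets of overlapping groups need not be consistent. We approximate all of them with one allocation $w(\lambda)$, the equal mixture of two samplers.

- *Independent sampler.* Each agent $i$ independently plays a uniform action with probability $1-1/d$. Otherwise it plays $x\ne0$ with probability $\sqrt{\lambda_i(x)}/Z_i$. If $Z_i=0$, it always plays uniformly.
- *Correlated sampler.* For each $a$ in the support of $\lambda$, draw a shared independent uniform variable $\xi_a\in[0,1]$. Agent $i$ *accepts* $a$ if $\xi_a<\pi_i(a)$, where
$$\pi_i(a)=\frac{\lambda(a)}{2d\,Z_i\sqrt{\lambda_i(a_i)}}\ \text{ if }a_i\ne0,\qquad\pi_i(a)=0\ \text{ if }a_i=0.$$
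An agent that accepts exactly one action $a$ plays $a_i$. Every other agent plays $0$.

Given $\lambda$ and the shared randomness, neither sampler uses the graph or any communication. From now on, let
$$\kappa=4dK^{(d-1)/2}.$$

**Lemma 5.2.** *For every $\lambda$ and every cell, $w=w(\lambda)$ satisfies $\tilde w_{e,c}\ge q_{e,c}(\lambda)/\kappa$ and $\tilde w_{e,c}\ge K^{-d}/8$.*

The proof bounds the mixture below by the geometric mean of its two components. The single-agent marginals cancel in this mean.

**Confusing action selection.** We build $\lambda$ by repeatedly adding the action that the current target distinguishes least well from the best one.

> **Algorithm 1** CAS (Confusing Action Selection)
>
> **Input:** parameter $\mu$
>
> 1. Obtain $a^\star_\mu$ from the oracle and use it as the reference action. Set $\lambda^0=0$.
> 2. For $t=1,\dots,\tilde AK^d$:
>    - set $q^t=q(\lambda^{t-1})$;
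>    - obtain a maximizer $a^t$ in $T_\mu(q^t)$ from the oracle;
>    - form $\lambda^t$ by adding mass $\Delta_\mu(a^t)^{-2}$ at $a^t$ to $\lambda^{t-1}$.
>
> **Return** $\lambda^{t-1}$ for an index $t$ minimizing $T_\mu(q^t)$.

**Lemma 5.3.** *If the oracle does not abstain, the output of CAS satisfies $T_\mu(q(\lambda))\le8T^\star_\mu(\mathcal C)$.*

The two lemmas immediately give the following.

**Theorem 5.4.** *Suppose that the oracle does not abstain at $\theta$. On every factor graph, CAS computes in polynomial time a measure $\lambda$ such that $w=w(\lambda)$ can be sampled in polynomial time and*

$$T^\star_\theta(\mathcal C)\le T_\theta(\tilde w)\le\kappa\,T_\theta(q(\lambda))\le32d\,K^{(d-1)/2}\,T^\star_\theta(\mathcal C).$$

## 6. The SRS Algorithm

SRS runs in epochs of doubling length and uses fresh data in each. It abandons the current epoch if the oracle abstains.

> **Algorithm 2** SRS
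>
> **Input:** confidence $\delta$
>
> For $n=2,4,8,\dots$:
>
> 1. Play $n$ uniformly random actions and compute an estimate $\hat\theta$.
> 2. Set $\lambda=\mathrm{CAS}(\hat\theta)$, $q=q(\lambda)$ and $w=w(\lambda)$.
> 3. Play $n$ independent draws from $w$. From these rounds alone, compute the cell counts $N_{e,c}$ and an estimate $\bar\theta$.
> 4. If (2) holds, **return** $a^\star_{\bar\theta}$.

### 6.1. Parameter estimation and sampling rule

Both estimates consist of empirical cell means, with value $0$ for unobserved cells. The first is used only to choose the allocation. The actions in step 3 do not depend on the rewards observed in that step, so the second estimate is Gaussian conditionally on these actions.

### 6.2. Stopping and decision rules

Let $\beta(\delta,n)=\log(nK^N/\delta)$. SRS stops and returns the empirically best candidate when

$$N_{e,c}\ge\frac{n\,q_{e,c}}{2\kappa}\ \text{ for all cells},\qquad\text{and}\qquad n\ge4\kappa\,T_{\bar\theta}(q)\,\beta(\delta,n).\tag{2}$$

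Checking this takes one oracle call.

### 6.3. Sample complexity guarantees

**Theorem 6.1.** *SRS errs with probability at most $\delta$. Suppose that the oracle has radius $\varrho>0$ at $\theta$, and let $\varepsilon=\min\{1,\varrho,\Delta_{\min}/(8\rho)\}$. Then, with an absolute implied constant,*

$$\mathbb E_\theta[\tau]=O\left(\kappa T^\star_\theta\log\frac{(2+\kappa T^\star_\theta)K^N}{\delta}+\frac{K^d\log\tilde A}{\varepsilon^2}\right).$$

*In particular, SRS is efficient with ratio $O(dK^{(d-1)/2})$.*

The proof is in App. C. Together with Theorem 4.1, it gives our main result.

**Corollary 6.2.** *Fix $d\ge2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In both models, the best ratio of an efficient algorithm is $\Theta_d(K^{(d-1)/2})$ as $K\to\infty$.*

The loss is computational. With unlimited computation, step 2 could find an optimal allocation $w^\star$ for $\hat\theta$, mix it equally with the uniform allocation, and take $q=\max\{\tilde w^\star,K^{-d}\}$. The proof of Theorem 6.1 would then apply with $\kappa=2$.

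## 7. Conclusions

Efficient exploration in MAMABs costs a factor $\Theta_d(K^{(d-1)/2})$ in the worst case, even when planning and stopping are easy. This is the square root of the cost of independent exploration, and shared randomness suffices to attain it.

Our lower bound uses unrestricted graphs and takes $\log(1/\delta)$ polynomial in the input size. It remains to determine the price (i) on restricted graph families, (ii) at constant confidence, and (iii) for regret minimization.

## A. Lower Bound Proofs

We introduce an intermediate covering problem in App. A.1 and prove its hardness in App. A.2 and A.3. We convert it to a MAMAB in App. A.4 and prove Theorem 4.1 in App. A.5. Throughout, $d$ and $K$ are constants, with $K$ large in terms of $d$.

### A.1. Block systems

A *block system* with parameters $(r,\nu)$ consists of:

- a set $U$ of agents and a label set $\Sigma\subseteq\{1,\dots,K-1\}$ of size $\sigma$;
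- *blocks* $b$, each with a set $U_b\subseteq U$ and a list $X_b$ of $\nu r$ labelings in $\Sigma^{U_b}$;
- a nonempty multiset $E$ of *tests*. Each test $e$ has an owner block $b(e)$, a scope $S_e\subseteq U_{b(e)}$ of size $d$, and an accepting set $R_e\subseteq\Sigma^{S_e}$ of size $r$.

We require that each element of $R_e$ be the restriction of exactly $\nu$ labelings in $X_{b(e)}$.

The *value* of the system is the largest fraction of tests that accept a single labeling of $U$. Labels outside $\Sigma$ cannot increase it. The system is *coverable* if some distribution on $\Sigma^U$ has marginal uniform on $R_e$ for all but at most a fraction $K^{-d}$ of the tests. Its *overlap* is

$$\omega=\frac1{|E|}\sum_{e\in E}\ \sum_{\substack{b\ne b(e)\\U_b\cap S_e\ne\emptyset}}\sigma^{|U_b\cap S_e|}.$$

**Proposition A.1.** *There is a constant $C_d$ and a randomized polynomial-time map from SAT formulas to block systems such that, with probability at least $0.98$:*

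- *a satisfiable formula yields a coverable system with $\omega\le C_dr$;*
- *an unsatisfiable formula yields a system of value at most $s:=C_dK^{-(d-1)/2}$.*

We derive this from one published result. Let $G$ be a finite abelian group and $B\ge3$. Let $\mathcal L$ be a proper subgroup of $G^B$ whose projection on any two coordinates is $G^2$. An *$\mathcal L$-instance* has disjoint variable sets $\mathcal V_1,\dots,\mathcal V_B$ and constraints

$$(x_{v_{j,k}}-g_{j,k})_{k\in[B]}\in\mathcal L,\qquad j\in[m],$$

where $v_{j,k}\in\mathcal V_k$ and $g_{j,k}\in G$. Let $n_v\ge1$ be the number of constraints containing $v$.

**Theorem A.2** (Chan, 2016, Theorem 1.1). *For every $\eta>0$, there is a polynomial-time reduction from SAT to $\mathcal L$-instances with the following properties. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\eta$ of the constraints. Otherwise, every assignment satisfies at most a fraction $|\mathcal L|/|G|^B+\eta$.*

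Chan's reduction produces $B$-partite instances, as in the definition above. Weights on constraints can be replaced by repetitions, with an arbitrarily small change in $\eta$.

We take $G=\mathbb F_Q$ and identify the positions $k$ with $B$ distinct field elements. We let $\mathcal L$ be the set of *lines*, that is, of affine functions evaluated at these elements. Thus $|\mathcal L|=Q^2$. We choose $\eta=\min\{K^{-d}/100,\ Q^{2-B}\}$. For unsatisfiable formulas, this gives:

$$\text{every assignment satisfies at most a fraction }2Q^{2-B}\text{ of the constraints.}\tag{3}$$

By averaging, (3) also holds in expectation for random assignments.

### A.2. Proof of Proposition A.1 for $d=2$

**1) Construction.** Let $Q$ be the largest power of two with $Q^2\le K-1$, and let $B=Q$. Identify $\Sigma$ with $\mathcal L$. The agents are the pairs $(j,h)\in[m]\times\mathcal L$. For each $v\in\mathcal V_k$ and $u\in\mathbb F_Q$, create the block

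$$U_{v,u}=\{(j,h):v_{j,k}=v,\ h(k)=u\},$$

which has $n_vQ$ agents. When agent $(j,h)$ has label $\ell$, its *vote* in this block is $g_{j,k}+\ell(k)$.

For each ordered pair $(j,h),(j',h')$ in the block with $h\ne h'$, create $\lceil m/n_v\rceil$ identical tests owned by the block. They accept when the two votes agree, so $r=Q^3$. Since $\sum_vn_v=mQ$, we have

$$|E|\ge\sum_{v,u}\frac m{n_v}\,n_v^2\,Q(Q-1)=m^2Q^3(Q-1).\tag{4}$$

The labelings of a block are indexed by $(y,\gamma_0,\gamma_1)\in\mathbb F_Q^3$. Agent $(j,h)$ receives the line that votes $y$ and has slope $\gamma_0+\gamma_1\operatorname{slope}(h)$. In a test, $h$ and $h'$ are distinct and meet at $k$, so their slopes differ. Hence every accepted pair of labels occurs exactly once, and $\nu=1$.

Each agent lies in $Q$ blocks. The two agents of a test share no other block, because $h$ and $h'$ meet only once. Therefore $\omega=2(Q-1)Q^2\le2r$.

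**2) Satisfiable case.** Let $x$ satisfy a fraction at least $1-\eta$ of the constraints. For a satisfied constraint $j$, let $\ell_j=(x_{v_{j,k}}-g_{j,k})_k\in\mathcal L$. Draw $\ell_0\in\mathcal L$ and $\gamma\in\mathbb F_Q$ independently and uniformly. Give $(j,h)$ the label $\ell_j+\ell_0+\gamma h$, and label the agents of violated constraints arbitrarily.

Consider a test of block $(v,u)$ whose two constraints are satisfied. Both agents vote $x_v+\ell_0(k)+\gamma u$. The variables $\ell_0(k)$, $\operatorname{slope}(\ell_0)$ and $\gamma$ are independent and uniform, and the slopes of $h,h'$ differ. So the common vote and the slopes of the two labels are independent and uniform. This is the uniform distribution on $R_e$.

Using $\lceil m/n_v\rceil\le2m/n_v$, at most $4\eta m^2Q^3(Q-1)$ tests involve a violated constraint. By (4), the system is coverable.

**3) Unsatisfiable case.** Fix a labeling, and let $f_b$ be the empirical distribution of the votes in block $b$. Draw $(j,h,k)$ uniformly. Let $b=(v_{j,k},h(k))$, and let $y$ be the vote of $(j,h)$ in $b$. Block $(v,u)$ has probability $n_v/(mQ^2)$, and given $b$ the agent is uniform in $U_b$. Hence

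$$\Gamma:=Q\,\mathbb E\|f_b\|_2^2=Q\,\mathbb Ef_b(y).$$

The number of accepting tests is at most
$$\sum_{v,u}\frac{2m}{n_v}(n_vQ)^2\|f_{v,u}\|_2^2=2m^2Q^3\Gamma.$$
By (4), their fraction is at most $4\Gamma/Q$.

To bound $\Gamma$, let $t=\log Q\ge2$, and define the distribution $p_b(z)\propto e^{tf_b(z)}$ on $\mathbb F_Q$. For $x\in[0,1]$ we have $e^{tx}\le1+tx+Qx^2$. Thus $Q^{-1}\sum_ze^{tf_b(z)}\le1+t/Q+\|f_b\|_2^2$, and

$$\log(Qp_b(z))\ge tf_b(z)-t/Q-\|f_b\|_2^2.\tag{5}$$

Fix $h$, and draw an assignment by taking $x_v\sim p_{v,h(k)}$ independently for all $k$ and $v\in\mathcal V_k$. Constraint $j$ is satisfied whenever its $Q$ variables equal the votes $y_1,\dots,y_Q$ of agent $(j,h)$. So (3) gives

$$\mathbb E_j\prod_k\left(Q\,p_{v_{j,k},h(k)}(y_k)\right)\le2Q^2.$$

Take logarithms, apply Jensen's inequality and (5), and average over $h$. This yields $t\Gamma-t-\Gamma\le2t+\log2$. Therefore $\Gamma\le7$, and the value is at most $28/Q=O(K^{-1/2})$. □

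### A.3. Proof of Proposition A.1 for $d\ge3$

Let $Q$ be the largest power of two with $D:=Q^{d-2}\le(K-1)^{(d-1)/2}$. Then $Q\le K-1$ and $D=\Theta_d(K^{(d-1)/2})$. Set

$$B=\lfloor Q^{1/6}\rfloor,\qquad t=\tfrac1{12}B\log Q.$$

For $Y\in\mathbb F_Q^B$, let $\Phi(Y)$ be the fraction of $d$-subsets of the points $(k,Y_k)$ that are collinear.

**Lemma A.3.** *If $Y$ is uniform and $Q$ is large in terms of $d$, then $\mathbb E[e^{t\Phi(Y)}-1]\le3t/D$.*

*Proof.* Reveal the points in order. Call a point *dependent* if it lies on a line through two earlier points, and let $J$ be the number of dependent points. Given the past, a point is dependent with probability at most $B^2/Q$. Hence $\mathbb P(J\ge i)\le(B^3/Q)^i\le Q^{-i/2}$.

The quantity $\Phi$ is at most the fraction of collinear triples. Every such triple contains a dependent point, so $\Phi\le3J/B$ and $e^{t\Phi}\le Q^{J/4}$. Therefore

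$$\mathbb E[e^{t\Phi};J\ge4d]\le\sum_{i\ge4d}Q^{-i/4}\le2Q^{-d}\le t/D.$$

Every line contains at most $J+2$ of the points. Choosing a dependent point, a second point, and a third point on their line shows that there are at most $J^2B$ collinear triples. On $\{J<4d\}$ we thus have $t\Phi=O(d^2\log Q/B)\le1$, and so $e^{t\Phi}-1\le2t\Phi$. Since $\mathbb E\Phi=Q^{2-d}=1/D$, this event contributes at most $2t/D$. □

**1) Construction.** Let $H=\lfloor(K-1)/Q\rfloor$ and identify $\Sigma$ with $\mathbb F_Q\times[H]$. Then $\sigma\ge(K-1)/2$. Repeat every constraint $K^d$ times, so that $n_v\ge K^d$, and let $m$ be the new number of constraints. The agents are the pairs $(j,k)\in[m]\times[B]$. We call $(j,k)$ a *clone* of $v_{j,k}$.

Create $Dm$ independent blocks as follows. Draw $j\in[m]$ uniformly. For each $k$, independently draw a uniform clone $u_k$ of $v_{j,k}$, and let $U_b=\{u_1,\dots,u_B\}$. The list $X_b$ contains all labelings whose field components $y$ satisfy $(y_{u_k}-g_{j,k})_k\in\mathcal L$.

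Each $d$-subset of $U_b$ is a test owned by $b$, and it accepts the restrictions of $X_b$. Thus $r=Q^2H^d=\sigma^d/D$ and $\nu=H^{B-d}$.

**2) Overlap.** A random block contains a given agent with probability $1/m$. It contains two given agents with probability at most $1/(mK^d)$. Since $D\sigma/r=D^2/\sigma^{d-1}\le2^{d-1}$, we obtain

$$\mathbb E\,\omega\le Dm\left(\frac{d\sigma}m+\frac{d^2\sigma^d}{mK^d}\right)\le2d^2D\sigma\le2^dd^2r.$$

By Markov's inequality, $\omega\le100\cdot2^dd^2r$ with probability at least $0.99$.

**3) Satisfiable case.** Let $x$ satisfy a fraction at least $1-\eta$ of the constraints. Draw $\ell_0\in\mathcal L$ uniformly. Give each clone of $v\in\mathcal V_k$ the field component $x_v+\ell_0(k)$ and an independent uniform component in $[H]$. On a block drawn from a satisfied constraint, this labeling is uniform on $X_b$. By Markov's inequality, with probability at least $0.99$ the other blocks form a fraction at most $100\eta\le K^{-d}$. The system is then coverable.

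**4) Unsatisfiable case.** Acceptance depends only on the field components. Fix these components $y\in\mathbb F_Q^U$ before drawing the blocks. In a random block, the fraction of accepting tests is $\Phi(Y)$, where $Y=(y_{u_k}-g_{j,k})_k$.

Let $x_v$ be the component of a uniform clone of $v$, independently over $v$. Then $Y$ has the law of $(x_{v_{j,k}}-g_{j,k})_k$. For any $z\in\mathbb F_Q^B$, subtract $z_k$ from all variables in $\mathcal V_k$ and apply (3). This gives $\mathbb P(Y\in z+\mathcal L)\le2Q^{2-B}$, which is twice the uniform probability of that coset.

The function $e^{t\Phi}-1$ is nonnegative and constant on cosets of $\mathcal L$. Lemma A.3 therefore gives $\mathbb Ee^{t\Phi(Y)}\le1+6t/D$. By independence of the blocks,

$$\mathbb P\left(\frac1{Dm}\sum_b\Phi(Y_b)\ge\frac{30}D\right)\le e^{6tm-30tm}=Q^{-2Bm}.$$

There are $Q^{Bm}$ choices of $y$. By a union bound, the value is at most $30/D$ with probability at least $0.99$. □

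### A.4. From block systems to MAMABs

List the labelings of all blocks as $z^l$, $l\in\mathbb Z_M$, extending each by $0$ outside its block. Let $E_l$ be the tests owned by the block of $z^l$. Then $\sum_l|E_l|=\nu r|E|$.

**Agents and candidates.** Take $M$ copies of $U$, indexed by $j\in\mathbb Z_M$, and $M$ further agents called *selectors*. Thus $N=M|U|+M$. The action $a^l$ plays $z^{l+j}$ on copy $j$, plays $1$ at selector $l$, and plays $0$ at the other selectors. Let

$$\mathcal C_0=\{0\}\cup\{a^l:l\in\mathbb Z_M\}.$$

Each $a^l$ uses every labeling of the list exactly once. Its variance is thus a sum over the whole block system, in which a few uncovered tests are harmless.

**Groups and rewards.** Let $W=N^2K^2$. For each test $e$ and copy $j$, create $W$ *probe groups* on the scope of $e$ in that copy, with all means equal to zero. Also create one *penalty group* for each pair of agents.

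Write $y_l(a)$ for the indicator that selector $l$ plays $1$, and define

$$P(a)=\sum_{i\in[N]}\sum_{x\ne0}\Big(\mathbb 1_{\{a_i=x\}}-\sum_ly_l(a)\mathbb 1_{\{a^l_i=x\}}\Big)^2+\sum_{l\ne l'}y_l(a)y_{l'}(a).$$

This is a nonnegative integer. The second sum vanishes exactly when at most one $y_l$ equals $1$. The first sum then vanishes exactly when $a$ is the corresponding element of $\mathcal C_0$. Hence $P(a)=0$ if and only if $a\in\mathcal C_0$.

Let $L=10\rho^2K^d$, and set

$$\theta(a)=-\sum_ly_l(a)-L\,P(a).$$

After expanding the squares, each term involves at most two agents. So $\theta$ can be stored in the penalty groups, with polynomially bounded integer entries. The best action is $0$, each $a^l$ has gap $1$, and all other actions have gap at least $L$.

**The oracle.** In the list model, we supply $\mathcal C_0$. In the oracle model, we abstain if $\|\mu-\theta\|_\infty>2$ or if the best action in $\mathcal C_0$ is not unique. Otherwise we answer by enumerating $\mathcal C_0$.

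These answers are correct for $\mathcal C=\mathcal A$. Under such a $\mu$, an action outside $\mathcal C_0$ is worse than $0$ by at least $L-4\rho\ge6\rho^2K^d$. Its ratio in (1) is thus at most $2/(36\rho^3K^d)$. A suboptimal action in $\mathcal C_0$ has gap at most $5\rho$, so its ratio is at least $2/(25\rho^2)$. This oracle runs in polynomial time and has radius $1/(8\rho)$ at $\theta$.

**Lemma A.4.** *Let $T_0=W\nu r^2|E|$. If the system is coverable and $\omega\le C_dr$, then $T^\star_\theta\le C'_dT_0$, where $C'_d\ge1$ depends only on $d$. If its value is at most $s$, then $T^\star_\theta\ge T^\star_\theta(\mathcal C_0)\ge T_0/s$.*

*Proof.* For the upper bound, let $w$ be the equal mixture of three distributions:

- the covering distribution in every copy, with the selectors at $0$;
- independent play of $0$ with probability $1/2$, and of a uniform element of $\Sigma$ otherwise;
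- the uniform distribution on $\mathcal A$.

An accepting cell of a covered test has probability at least $1/(3r)$. A probe cell with $h$ entries in $\Sigma$ and all others zero has probability at least $2^{-d}\sigma^{-h}/3$. A penalty cell has probability at least $K^{-2}/3$.

Consider $V_{\tilde w}(a^l,0)$. For a test $e$, the labelings of its owner contribute at most $W\nu r(3r+3\cdot2^d)$ if $e$ is covered, and at most $6W\nu r\,2^dK^d$ otherwise. Another block meeting $S_e$ in $h\ge1$ agents contributes at most $6W\nu r\,2^d\sigma^h$. The penalty groups contribute at most $3N^2K^2=3W$ in total. Hence

$$V_{\tilde w}(a^l,0)\le W\nu r|E|\left(3r+9\cdot2^d+6\cdot2^d\omega\right)+3W\le C'_dT_0.$$

For $a\notin\mathcal C_0$, the ratio in (1) is at most $6\rho K^d/L^2\le1$. This proves the upper bound.

For the lower bound, take any allocation $w$. Let $\tilde w_{e,j,c}$ be the probability that copy $j$ plays $c$ on $S_e$. For each $j$, the value bound gives $\sum_e\sum_{c\in R_e}\tilde w_{e,j,c}\le s|E|$. By Cauchy–Schwarz,

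$$\frac1M\sum_lV_{\tilde w}(a^l,0)\ge\frac{W\nu}M\sum_j\sum_e\sum_{c\in R_e}\frac1{\tilde w_{e,j,c}}\ge W\nu\frac{(r|E|)^2}{s|E|}=\frac{T_0}s.\qquad\square$$

### A.5. Proof of Theorem 4.1

Set $c_d=1/(200C_dC'_d)$ and $\alpha=c_dK^{(d-1)/2}=1/(200C'_ds)$. Take $K$ large enough that $\alpha\ge1$.

By Proposition A.1 and Lemma A.4, an approximation as in (b) distinguishes satisfiable formulas from unsatisfiable ones, because $\alpha C'_dT_0<T_0/s$. This proves (b). For (a), suppose that some algorithm is efficient with ratio $\alpha$.

**1) The decision procedure.** Given a formula, build the instance of App. A.4. The term $p$ in Definition 3.1 is polynomial in the size of the formula. Choose $\delta$ so that $\log(1/\delta)$ is polynomially bounded and at least $\max\{4,p\}$. Let

$$\bar n=\lceil16\alpha C'_dT_0\log(1/\delta)\rceil.$$

Call an action *rich* if, in some copy, more than $s|E|$ tests accept it. Simulate the algorithm under $\theta$ until it stops, completes $\bar n$ rounds, or selects a rich action. In the last case, halt before playing that action and declare the formula satisfiable. Otherwise declare it unsatisfiable.

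This takes polynomial time, since the required bits of the Gaussian rewards can be generated with exponentially small total variation error. If the value is at most $s$, no rich action exists. So an unsatisfiable formula is accepted with probability at most $0.02$.

We now show that a coverable system with $\omega\le C_dr$ is accepted with probability at least $1/8$. Suppose not. By Lemma A.4 and the choice of $\delta$, we have $\mathbb E_\theta[\tau]\le\bar n/4$. Let $\mathcal E$ be the event that the simulation ends with the algorithm stopping and returning $0$. By Markov's inequality,

$$\mathbb P_\theta(\mathcal E)\ge1-\tfrac14-\tfrac18-\delta\ge\tfrac12.$$

**2) The alternative parameters.** Let $\zeta=2/(W\nu r|E|)$. Define $\mu^l$ from $\theta$ as follows. For each copy $j$ and each $e\in E_{l+j}$, raise the mean of the cell $z^{l+j}_e$ by $\zeta$ in all $W$ corresponding probe groups.

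This raises the reward of $a^l$ by $2$, leaves that of $0$ unchanged, and raises every reward by at most $2$. Hence $a^l$ is optimal under $\mu^l$. An arbitrarily small bonus for $y_l=1$ makes it the unique optimum. Since $\mathcal E$ depends on at most $\bar n$ rounds, its probability is continuous in the parameter. Definition 3.1(i), applied with the same list or oracle, gives $\mathbb P_{\mu^l}(\mathcal E)\le\delta$.

**3) Change of measure.** Let $N_{e,j,c}$ count the simulated rounds in which copy $j$ plays $c$ on $S_e$. We use the chain rule and data processing for KL divergence, as in Kaufmann et al. (2016), and the inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. For every $l$, they give

$$\frac{\zeta^2W}2\sum_j\sum_{e\in E_{l+j}}\mathbb E_\theta\big[N_{e,j,z_e^{l+j}}\big]\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$

Average over $l$. Each triple $(e,j,c)$ with $c\in R_e$ appears for exactly $\nu$ values of $l$. Since no rich action is played,

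$$\tfrac14\log(1/\delta)\le\frac{\zeta^2W\nu}{2M}\cdot M\bar n\,s|E|=\frac{2\bar ns}{T_0}\le34\,\alpha C'_d\,s\log(1/\delta)=0.17\log(1/\delta).$$

This is a contradiction. A satisfiable formula is therefore accepted with probability at least $0.98/8>0.12$, against at most $0.02$ for an unsatisfiable one. Independent repetition places SAT in BPP. □

## B. Approximation Proofs

### B.1. Proof of Proposition 5.1

The upper bound is the rounding argument of Serna et al. (1998). Given an allocation $w$ with single-agent marginals $w_i$, let

$$v_i(x)=\frac1dw_i(x)+\Big(1-\frac1d\Big)\frac1K\ \ge\ \big(w_i(x)K^{1-d}\big)^{1/d}.$$

For $i\in\mathcal S_e$ we have $w_i(c_i)\ge\tilde w_{e,c}$. Since $|\mathcal S_e|\le d$, it follows that $\prod_{i\in\mathcal S_e}v_i(c_i)\ge K^{1-d}\tilde w_{e,c}$. Substituting in (1) gives the upper bound.

For the lower bound, take a single group of $d$ agents. Give mean $0$ to the action $0$, mean $-1$ to $(x,\dots,x)$ for $x\ne0$, and mean $-L$ to all other actions.

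For any product distribution, the AM–GM inequality gives $\sum_{x\ne0}(\prod_iv_i(x))^{1/d}\le1$. So some action $(x,\dots,x)$ with $x\neq0$ has probability at most $(K-1)^{-d}$, and $T^{\rm prod}_\theta\ge(K-1)^d$.

Now put mass $1/(1+\sqrt{K-1})$ on $0$ and spread the rest evenly over the other constant actions. Mixing in an arbitrarily small amount of uniform sampling shows that $\limsup_{L\to\infty}T^\star_\theta\le(1+\sqrt{K-1})^2$. The quotient of the two bounds is $(1-o(1))K^{d-1}$. □

### B.2. Proof of Lemma 5.2

Write $\tilde w^{\rm I}$ and $\tilde w^{\rm C}$ for the marginals of the independent and correlated samplers. Every cell satisfies $\tilde w^{\rm I}_{e,c}\ge(1-1/d)^dK^{-d}\ge K^{-d}/4$. This proves the second claim. As $\kappa\ge8$, it also proves the first claim when $q_{e,c}=K^{-d}$.

For each agent, $\sum_a\pi_i(a)\le1/(2d)$. Hence, for each group,

$$\sum_a\max_{i\in\mathcal S_e}\pi_i(a)\le\frac12.\tag{6}$$

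With probability at least $1/2$, no agent of the group accepts anything. So $\tilde w_{e,0}\ge1/4\ge1/\kappa$.

It remains to treat $c\ne0$ with $\lambda_e(c)>0$. Among the agents $i\in\mathcal S_e$ with $c_i\ne0$, fix one that maximizes $Z_i\sqrt{\lambda_i(c_i)}$. For $a$ in the support of $\lambda$ with $a_e=c$, consider the event

$$\xi_a<\pi_i(a)\qquad\text{and}\qquad\xi_{a'}\ge\max_{i'\in\mathcal S_e}\pi_{i'}(a')\ \text{ for all }a'\ne a.$$

On this event, the agents of the group with a nonzero entry in $c$ accept only $a$, and the others accept nothing. The group therefore plays $c$. These events are disjoint for different $a$. By independence and (6), each has probability at least $\pi_i(a)/2$. Summing over $a$ gives

$$\tilde w^{\rm C}_{e,c}\ge\frac{\lambda_e(c)}{4d\,Z_i\sqrt{\lambda_i(c_i)}}.$$

In the independent sampler, let agent $i$ use its square-root distribution and let the other agents play uniformly. Since $(1-1/d)^{d-1}\ge1/4$, we get

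$$\tilde w^{\rm I}_{e,c}\ge\frac{\sqrt{\lambda_i(c_i)}}{4d\,Z_i}\,K^{-(d-1)}.$$

Consequently,

$$\tilde w_{e,c}\ge\sqrt{\tilde w^{\rm C}_{e,c}\,\tilde w^{\rm I}_{e,c}}\ge\frac{\sqrt{\lambda_e(c)}}{\kappa Z_i}.$$

Finally, $\sqrt{\lambda_i(x)}\le\sum_{c':c'_i=x}\sqrt{\lambda_e(c')}$. Summing over $x\ne0$ gives $Z_i\le Z_e$, which completes the proof. □

### B.3. Proof of Lemma 5.3

Write $T=T^\star_\mu(\mathcal C)$, $n=\tilde AK^d$ and $x_t=\Delta_\mu(a^t)^{-2}$. Let $Z_e$ refer to the final measure $\lambda^n$.

**1) Two lower bounds on $T$.** Every allocation satisfies $V_{\tilde w}(a^t,0)\ge2$, so $T\ge2x_t$ for all $t$. Moreover, by Cauchy–Schwarz, every allocation satisfies

$$nT_\mu(\tilde w)\ge\sum_tx_tV_{\tilde w}(a^t,0)\ge\sum_e\sum_{c\ne0}\frac{\lambda^n_e(c)}{\tilde w_{e,c}}\ge\sum_eZ_e^2.$$

Hence $\sum_eZ_e^2\le nT$.

**2) The total cost of the iterates.** Since $q^t\le1$ and $q^t_{e,0}=1$, we have

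$$\sum_tT_\mu(q^t)\le2\sum_e\sum_{c\ne0}\ \sum_{t:a^t_e=c}\frac{x_t}{q^t_{e,c}}.\tag{7}$$

Fix a cell $(e,c)$ with $c\ne0$, and write $X_t=\lambda^t_e(c)$. We split the innermost sum into two parts.

If $x_t\le X_{t-1}$, then $1/q^t_{e,c}\le Z_e/\sqrt{X_{t-1}}\le\sqrt2\,Z_e/\sqrt{X_t}$. Also, $x_t/\sqrt{X_t}\le2(\sqrt{X_t}-\sqrt{X_{t-1}})$. These steps therefore contribute at most $2\sqrt2\,Z_e\sqrt{\lambda^n_e(c)}$.

If there are other steps, let $t'$ be the last one. Their weights $x_t$ sum to at most $X_{t'}\le2x_{t'}\le T$. Since $q^t_{e,c}\ge K^{-d}$, they contribute at most $K^dT$.

Substituting in (7) gives

$$\sum_tT_\mu(q^t)\le4\sqrt2\sum_eZ_e^2+2\tilde AK^dT\le(4\sqrt2+2)\,nT\le8nT.$$

The best iterate is no worse than the average. □

## C. Sample Complexity Upper Bound

We prove Theorem 6.1.

**1) Correctness.** Fix an epoch, and condition on the past and on the actions of step 3. Let $\mathbf N=(N_{e,c})$, and suppose that the first condition in (2) holds. Then $V_{\mathbf N}\le(2\kappa/n)V_q$.

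For each $a\ne a^\star_\theta$, the variable $\bar\theta(a)-\bar\theta(a^\star_\theta)$ is Gaussian with negative mean and variance $V_{\mathbf N}(a,a^\star_\theta)$. If SRS returns $a$, then $a^\star_\theta$ is one of the competitors in $T_{\bar\theta}(q)$. The second condition in (2) then gives

$$\bar\theta(a)-\bar\theta(a^\star_\theta)\ge\sqrt{V_q(a,a^\star_\theta)/T_{\bar\theta}(q)}\ge\sqrt{2\beta(\delta,n)\,V_{\mathbf N}(a,a^\star_\theta)}.$$

For each $a$, this has probability at most $e^{-\beta(\delta,n)}$. The epoch thus errs with probability at most $\delta/n$. Summing over $n=2,4,8,\dots$ gives at most $\delta$.

**2) Good epochs.** Call a sampling phase *good* if every cell count is at least half its expectation and the resulting estimate is within $\varepsilon$ of $\theta$ in $\|\cdot\|_\infty$. If the first phase is good, the oracle answers all queries of CAS, and the second phase takes place.

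In both phases, each cell has probability at least $K^{-d}/8$, by Lemma 5.2. Chernoff's bound and the Gaussian tail bound show that both phases are good except with probability at most $6\tilde A\exp(-nK^{-d}\varepsilon^2/64)$. This is at most $1/4$ when

$$n\ge64K^d\varepsilon^{-2}\log(24\tilde A).\tag{8}$$

**3) Stopping in a good epoch.** If both phases are good, each estimated gap is within $2\rho\varepsilon\le\Delta_{\min}/4$ of its true value. Both estimates therefore have maximizer $a^\star_\theta$, and their gaps lie between $3/4$ and $5/4$ times the true ones. By Lemma 5.3,

$$T_{\bar\theta}(q)\le\tfrac{25}9\,T_{\hat\theta}(q)\le\tfrac{25}9\cdot8\,T^\star_{\hat\theta}(\mathcal C)\le\tfrac{25}9\cdot8\cdot\tfrac{16}9\,T^\star_\theta(\mathcal C)\le40\,T^\star_\theta.$$

By Lemma 5.2, the first condition in (2) holds. Let $F=160\kappa T^\star_\theta$. The second condition holds if $n\ge F\log(nK^N/\delta)$. Since $\log n\le\log(2F)+n/(2F)$, it suffices that

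$$n\ge2F\log(2FK^N/\delta).\tag{9}$$

**4) Expected stopping time.** Let $n_0$ be the first value of $n$ satisfying (8) and (9). From that epoch on, each epoch stops with conditional probability at least $3/4$. An epoch uses at most $2n$ rounds, so

$$\mathbb E_\theta[\tau]\le4n_0+\sum_{i\ge1}4^{-i}\cdot2^{i+1}n_0=6n_0.$$

This is the stated bound. Uniform sampling gives $T^\star_\theta\le2\rho K^d/\Delta_{\min}^2$, and $K^d\le\tilde A$. Hence the terms that do not involve $\delta$ are polynomially bounded, as Definition 3.1 requires. Finally, each epoch makes at most $\tilde AK^d+2$ oracle calls, and $\lambda$ has at most $\tilde AK^d$ support points. Each round therefore takes polynomial time. □
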